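\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dGH}{d_{\mathrm{GH}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact Gromov--Hausdorff distance from the circle to the hemisphere, and symmetry breaking for Euclidean spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov--Hausdorff distance between the unit circle and the unit hemisphere with the Euclidean metric has so far only been estimated. We find it exactly: it is the real root $0.65218\ldots$ of $4x^3-16x^2+21x-8$. We also show that the hemisphere is as close to the circle as any simply connected filling of the circle can be.

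The whole sphere $S^2$ turns out to be strictly farther from the circle, though within $0.7432$ of it. For every $k\ge1$, the distance between the Euclidean spheres $S^m$ and $S^{m+k}$ converges as $m\to\infty$ to a limit between $0.5176$ and $2/3$. Consequently, no optimal correspondence between $S^m$ and $S^{m+1}$ preserves antipodes when $m\le 8$ or when $m$ is large.
\end{abstract}

\section*{Notation}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{rp{0.75\textwidth}}
$S^n$ & unit sphere in $\R^{n+1}$ with the Euclidean metric $|x-x'|$\\
$H^n$ & closed hemisphere $\{x\in S^n:x_{n+1}\ge0\}$ with the same metric\\
$\angle(x,x')$ & angle between unit vectors\\
$\ch t$ & chord length $2\sin(t/2)$ of an arc $t\in[0,2\pi]$\\
$\beta$ & solution of $\sin\beta+\sin(\beta/2)=1$ in $(0,\pi/2)$, about $40.707^\circ$\\
$D,\ b$ & $D=\ch 2\beta=2\sin\beta$ and $b=\ch\beta=2-D$
\end{tabular}
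\end{center}

\section{Introduction}
The Gromov--Hausdorff distance \cite{Gro99} compares compact metric spaces up to isometry. A \emph{correspondence} between $X$ and $Y$ is a set $R\subseteq X\times Y$ that projects onto both factors, and by \cite{KO99}
$$\dGH(X,Y)=\frac12\inf_R\dis R,\qquad \dis R=\sup_{(x,y),(x',y')\in R}\big|d_X(x,x')-d_Y(y,y')\big|.$$
The infimum is attained by a closed correspondence, as one sees by taking a Hausdorff limit. Exact values for model spaces are scarce. They are of geometric interest, and they are needed to test numerical methods.

For spheres with the geodesic metric, many exact values are now known \cite{LMS23,HJ23,KLM26}; see \cite{LMW26} for asymptotic bounds. That theory rests on the ``helmet trick'' of Lim, M\'emoli and Smith \cite{LMS23}, which extends a map from a hemisphere to an antipode-preserving map of the sphere without increasing its distortion. The trick fails for the Euclidean metric. Question V of \cite{LMS23} asks for the Euclidean distances, which the same paper bounds above by the sines of the geodesic ones. Harrison and Jeffs \cite{HJ23} asked whether bounds obtained in this way are ever tight. Lim and M\'emoli \cite{LM25} solved the antipode-preserving version of the problem for three pairs of dimensions, leaving the unrestricted values open.

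The basic test case is the circle against the hemisphere. Here the sine bound is $\sqrt3/2\approx0.8660$, and \cite[Proposition 9.10]{LMS23} shows that it is not attained. Oles \cite{Ole23} lowered the bound to $0.7863$ by running conditional gradient descent on a quadratic relaxation for finite nets of the two spaces. To our knowledge, no exact distance from a Euclidean sphere of positive dimension to a sphere or hemisphere of higher finite dimension was known.

In Section \ref{hemisphere} we prove our main result,
$$\dGH(S^1,H^2)=\sin\beta=0.65218\ldots$$
Section \ref{sphere} shows that $\sin\beta<\dGH(S^1,S^2)\le\sin48^\circ$. Thus the sphere and the hemisphere, which are equidistant from the circle in the geodesic metric \cite{LMS23}, are not so in the Euclidean one. Section \ref{dimension} gives bounds in all dimensions and shows that in high dimension the sine bound loses a constant factor. We do not obtain exact values for pairs of whole spheres, so Question V itself remains open. The longer proofs are collected in the appendix, and none of them needs more than a pocket calculator.

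\section{Comparing the circle with the hemisphere}
\label{hemisphere}

\subsection{Lifting a correspondence}
We identify $S^1$ with $\R/2\pi\Z$, and call $t$ a \emph{value} at $x$ if $(x,t)$ belongs to a given correspondence. When the distortion is below $\sqrt3$, the values at nearby points cannot surround the circle, so they can be treated as real numbers.

\begin{lemma}\label{lem:lift}
Let $X$ be a compact, simply connected and locally path-connected metric space, and let $R\subseteq X\times S^1$ be a closed correspondence with $\dis R\le\ch\alpha$ for some $\alpha<2\pi/3$. Then there are sets $F(x)\subset\R$ of diameter at most $\alpha$ such that $F(x)$ projects onto the set of values at $x$ and the graph $\{(x,t):t\in F(x)\}$ is compact.
\end{lemma}

\subsection{The lower bound}
Suppose that $X$ is as in Lemma \ref{lem:lift} and contains an isometric copy of $S^1$, and that some closed correspondence has $\dis R<D$. Since $2\beta<2\pi/3$, the lemma applies, and each interval $I(x)=[\min F(x),\max F(x)]$ is shorter than $2\beta$.

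On the copy of $S^1$, the set $U=\{x:\min F(x)>\max F(-x)\}$ is open and disjoint from $-U$. By connectedness some $x$ lies in neither set, which means that $I(x)$ meets $I(-x)$. An endpoint of one of these intervals then lies in the other, at distance less than $\beta$ from one of its endpoints. So two points at distance $2$ have values less than $\beta$ apart, and $\dis R>2-\ch\beta=D$. This contradiction proves
\begin{equation}\label{eq:lower}
\dGH(S^1,X)\ge D/2=\sin\beta.
\end{equation}
The comparison of overlapping intervals is known for maps into a line; see \cite{Kat20}, \cite[Appendix B]{LMS23}, and its extension to Euclidean balls by Adams and Sharma \cite{AS26}. Distances from simply connected geodesic spaces to the geodesic circle are studied in \cite{Rod24}. Our main task is to show that \eqref{eq:lower} is attained.

\subsection{An optimal correspondence}
Equality in the above argument requires a point $p$ on the equator with values $\pm\beta$, whose antipode has value $0$. We therefore send most of the hemisphere into the short arc $[-\beta,\beta]$, according to the distance from $p$. The rest of the circle is covered by two steep peaks near $p$, at which the values reach $\pi$ and $-\pi$. As these represent the same point of $S^1$, the summits can be at most $D$ apart, and this is just enough room.

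Let $Q=\{x\in S^2:x_2,x_3\ge0\}$ and $\bar x=(x_1,-x_2,x_3)$, so that $H^2=Q\cup\bar Q$. Put
$$p=(1,0,0),\quad q=(\cos\beta,\sin\beta,0),\quad r=(0.4,0,\sqrt{0.84}),\quad \tau=\pi-2\beta,\quad\lambda=\beta/b,$$
and $w(x)=2-\max\{\sqrt2,|x-p|\}$. Cover $Q$ by its subsets
\begin{align*}
A&=\{x_1\ge0.4\}, & B&=\{|x_1|\le0.4,\ x_2\ge0.695\},\\
Z&=\{x_1\le-0.4\}, & C&=\{|x_1|\le0.4,\ x_2\le0.695\}.
\end{align*}
Let $R_+\subset Q\times[0,\pi]$ consist of the pairs $(x,t)$ of the following five types:
\begin{enumerate}
\item $x\in C\cup Z$ and $t=\lambda w(x)$;
\item $x\in A$ and $t$ is the least number in $[\beta,\tau]$ with $\ch(\pi-t)\le D+|x-q|$;
\item $x\in B$ and $t=\tau$;
\item $x=r$ and $\lambda(2-\sqrt2)\le t\le\beta$;
\item $x=q$ and $\tau\le t\le\pi$.
\end{enumerate}
The region $B$ is split off because the level sets of $w$ would otherwise be slightly too long.

Every point of $Q$ has a value. Every $t\in[0,\pi]$ occurs as well: type 1 gives $[0,\lambda(2-\sqrt2)]$, type 2 gives $[\beta,\tau]$ along the arc from $p$ to $q$, and types 4 and 5 give the rest. Hence
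$$R=R_+\cup\{(\bar x,-t):(x,t)\in R_+\}$$
is a correspondence between $H^2$ and $S^1$. The next lemma says that $\dis R\le D$.

\begin{lemma}\label{lem:hemi}
All $(x,t),(x',t')\in R_+$ satisfy
$$\big||x-x'|-\ch|t-t'|\big|\le D\qquad\text{and}\qquad\big||x-\bar x'|-\ch(t+t')\big|\le D.$$
\end{lemma}

For $d=\sin\beta$, the definition of $\beta$ gives $d=4(1-d)^2(2-d)$. Together with \eqref{eq:lower}, we obtain

\begin{theorem}\label{thm:main}
The distance $\dGH(S^1,H^2)$ equals $\sin\beta=0.65218\ldots$, the unique real root of $4x^3-16x^2+21x-8$. It is the least possible value of $\dGH(S^1,X)$ over all compact, simply connected, locally path-connected metric spaces $X$ that contain $S^1$ isometrically.
\end{theorem}

The theorem turns the experiment of \cite{Ole23} into a benchmark with a known answer. The numerical bound obtained there exceeds the true distance by about $20\%$.

\section{Passing to the whole sphere}
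\label{sphere}

\subsection{Rigidity}
The bound \eqref{eq:lower} also applies to $S^2$. There, however, $I(x)$ meets $I(-x)$ somewhere on every great circle. If the distortion were $D$, each such point would carry the extremal configuration of values. That configuration would have to shift by $\beta$ between a point and its antipode. But the chord function is stationary at $\pi$, which allows the configuration to move only to second order. A sharp form of Sard's theorem turns this into a contradiction.

\begin{lemma}\label{lem:strict}
No correspondence between $S^2$ and $S^1$ has distortion at most $D$.
\end{lemma}

\subsection{A correspondence built from four lunes}
In this construction angles are measured in degrees. Let $\theta=\angle(x,(1,0,0))$ and $\gamma=4/15$. Assign values on four lunes as follows:
\begin{align*}
L_1=\{x_2\ge0,\,x_3\ge0\}&:\ \gamma\theta, & L_2=\{x_2\le0,\,x_3\ge0\}&:\ 96^\circ-\gamma\theta,\\
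L_{-1}=\{x_2\le0,\,x_3\le0\}&:\ -\gamma\theta, & L_{-2}=\{x_2\ge0,\,x_3\le0\}&:\ -96^\circ+\gamma\theta.
\end{align*}
We make two changes. First, with $\nu=(0,-1,1)/\sqrt2$, remove the set
$$T=\{x\in L_2\cup L_{-2}:x_1>0,\ |\ip x\nu|<\sin15^\circ\}$$
from $L_{\pm2}$ and give it the value $0$. Second, give the point $v=(1/\sqrt2,-1/2,1/2)\in L_2$ all values in $[84^\circ,180^\circ]$, and give $v^*=(1/\sqrt2,1/2,-1/2)\in L_{-2}$ their negatives. The sets $L_1$, $L_2$ and $\{v\}$ supply the values $[0^\circ,48^\circ]$, $[48^\circ,84^\circ]$ and $[84^\circ,180^\circ]$, so the result is a correspondence.

\begin{lemma}\label{lem:lunes}
This correspondence has distortion at most $\ch96^\circ$.
\end{lemma}

Since optimal correspondences exist, Lemmas \ref{lem:strict} and \ref{lem:lunes} yield

\begin{theorem}\label{thm:sphere}
$\dGH(S^1,H^2)<\dGH(S^1,S^2)\le\sin48^\circ<0.7432$.
\end{theorem}

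\section{Raising the dimension}
\label{dimension}

\subsection{Bounds in every dimension}
The function $(\sqrt s-\sqrt{s'})^2=s+s'-2\sqrt{ss'}$ is convex. Therefore, for every $\delta\ge0$, the set
$$E_\delta=\big\{(a,a')\in[-1,1]^2:\big|\sqrt{2-2a}-\sqrt{2-2a'}\big|\le\delta\big\}$$
is convex, and it contains the diagonal. A relation between unit vectors has distortion at most $\delta$ exactly when $(\ip x{x'},\ip y{y'})\in E_\delta$ for any two of its pairs. This gives two ways to raise the dimension.

First, we can rotate $R_+$. The pairs
$$\big((x_1,x_2\omega,x_3),\,(\cos t,\omega\sin t)\big),\qquad (x,t)\in R_+,\quad\omega\in S^{m-1},$$
form a correspondence between $H^{m+1}$ and $S^m$. For two such pairs, both inner products are affine in $\ip\omega{\omega'}$. They give a point of $E_D$ when $\ip\omega{\omega'}=\pm1$ by Lemma \ref{lem:hemi}, and hence always.

Second, we can suspend a correspondence $R$ between $S^n$ and $S^m$, taking all pairs $\big((x\cos s,\sin s),(y\cos s,\sin s)\big)$ with $(x,y)\in R$ and $|s|\le\pi/2$. Because $|\sin s\sin s'|\le1-\cos s\cos s'$, each new pair of inner products is a convex combination of an old one and a point of the diagonal. Thus
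\begin{equation}\label{eq:mono}
\dGH(S^{m+1},S^{n+1})\le\dGH(S^m,S^n).
\end{equation}

For lower bounds, applying the Borsuk--Ulam theorem to a single map, as \cite{AS26} does for balls, gives constants that tend to $1/2$. Using both directions of a correspondence does better.

\begin{lemma}\label{lem:degree}
If $1\le m<n$ and $X$ is $S^n$ or $H^n$, then $\dGH(S^m,X)\ge(\sqrt6-\sqrt2)/2$.
\end{lemma}

Combining these facts with Theorem \ref{thm:sphere} proves

\begin{theorem}\label{thm:all}
For every $m\ge1$,
$$\frac{\sqrt6-\sqrt2}2\le\dGH(S^m,H^{m+1})\le\sin\beta,\qquad\frac{\sqrt6-\sqrt2}2\le\dGH(S^m,S^{m+1})\le\sin48^\circ.$$
\end{theorem}

\subsection{High dimension}
When $m$ is much larger than $k$, the spheres $S^m$ and $S^{m+k}$ share all but a few coordinates. We record the unshared coordinates of a point by a \emph{label}, which is one of the shared basis vectors, and map the point close to its label. The difficulty is that each of two points might be aligned with the other's label. We exclude this by choosing the labels through a random tournament of the kind introduced by Erd\H os \cite{Erd63}.

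\begin{theorem}\label{thm:limit}
For every $k\ge1$, the sequence $\dGH(S^m,S^{m+k})$ is non-increasing in $m$, and
$$0.5176<\frac{\sqrt6-\sqrt2}2\le\lim_{m\to\infty}\dGH(S^m,S^{m+k})\le\frac23.$$
\end{theorem}

\subsection{Symmetry breaking}
Let $\zeta_m=\arccos\big(-\frac1{m+1}\big)$ and $n>m$. Dubins and Schwarz \cite{DS81} proved that for every odd map $S^n\to S^m$ there are arbitrarily close points whose images make an angle of at least $\zeta_m$, up to an arbitrarily small error. A correspondence invariant under $(x,y)\mapsto(-x,-y)$ contains the graph of an odd map, so half of its distortion is at least
$$\sin\frac{\zeta_m}2=\sqrt{\frac{m+2}{2m+2}}.$$
The sine bound of \cite{LMS23} is also at least this number, because the geodesic distance lies in $[\zeta_m/2,\pi/2]$ by \cite[Theorem B]{LMS23}. The number exceeds $\sin48^\circ$ for $m\le8$, and exceeds $1/\sqrt2>2/3$ for all $m$. This proves the following

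\begin{corollary}
Suppose that $k=1$ and $1\le m\le8$, or that $k\ge1$ and $m$ is sufficiently large in terms of $k$. Then no optimal correspondence between $S^m$ and $S^{m+k}$ is invariant under the antipodal maps, and $\dGH(S^m,S^{m+k})$ is strictly smaller than the sine of its geodesic counterpart.
\end{corollary}

\begin{appendices}
\section{Proofs}
We use throughout that $\ch$ is concave, subadditive and $1$-Lipschitz on $[0,2\pi]$, and increasing on $[0,\pi]$.

\begin{proof}[Proof of Lemma \ref{lem:lift}]
A subset of $S^1$ of angular diameter less than $2\pi/3$ lifts isometrically to $\R$. Indeed, place one of its points at $0$ and lift the set to $(-2\pi/3,2\pi/3)$. Two lifted points differ by less than $4\pi/3$, so the other way around the circle between them is longer than $2\pi/3$ and is not the shortest. An isometric lift is unique up to translation by $2\pi\Z$.

This applies to the values at any one point, and also to the values on any sufficiently small open subset of $X$. Hence the pairs consisting of a point $x$ and an isometric lift of its values form a covering space of $X$. As $X$ is simply connected and locally path-connected, the covering has a continuous section $F$. Over a small closed neighbourhood of any point, the graph of $F$ is homeomorphic to a closed subset of $R$. So the whole graph is compact.
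\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hemi}]
To six decimal places,
\begin{gather*}
\beta=0.710469,\quad\sin\beta=0.652190,\quad\cos\beta=0.758056,\\
\cos2\beta=0.149297,\quad D=1.304379,\quad b=0.695621.
\end{gather*}
We begin with four observations.

\smallskip
(i) \emph{Each of $A,B,C,Z$ has diameter at most $D$.} All $x,x'\in Q$ satisfy $\ip x{x'}\ge x_1x_1'$, which is at least $0.16$ on $A$ and on $Z$. On $B$ we have $\ip x{x'}\ge0.695^2-0.16$. On $C$ we have $x_3^2\ge0.35$, so $\ip x{x'}\ge0.19$. All these bounds exceed $\cos2\beta$.

(ii) \emph{$|x-q|\le D$ on $B$, and $|x-q|\ge b$ on $C\cup Z$.} On $B$,
$$\ip xq\ge0.695\sin\beta-0.4\cos\beta>0.15>\cos2\beta.$$
On $C$, $\ip xq\le0.695\sin\beta+0.4\cos\beta<0.757<\cos\beta$. On $Z$, $\ip xq\le\sin\beta<\cos\beta$.

(iii) \emph{Every $(x,t)\in R_+$ satisfies $\ch(\pi-t)\le D+|x-q|$, with equality for pairs of type 2 with $t>\beta$.} For types 1 and 4 this follows from (ii), since $r\in C$. For type 2 it follows from the definition, and for types 3 and 5 from $t\ge\tau$.

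(iv) \emph{$\ch t\ge t/\lambda$ on $[0,\beta]$, and $\ch t\ge b$ on $[\beta,2\pi-\beta]$.} This is concavity.

\smallskip
We also use that three unit vectors span a triangle of perimeter at most $3\sqrt3<4+D$. Now fix $(x,t),(x',t')\in R_+$. There are four inequalities to check.

\medskip\noindent\textbf{(a) $|x-x'|\le D+\ch|t-t'|$.}
By (iv) and $D+b=2$, we may assume $|t-t'|<\beta$. By (i), we may assume that $x$ and $x'$ do not lie in a common region. Since $q\in A$ and $r\in A\cap C$, three cases remain, up to swapping the pairs.

\emph{The pair $(x',t')$ has type 3.} Then $t>\tau-\beta>\beta$. If $x=q$, use (ii). Otherwise $(x,t)$ has type 2, and (iii) gives $|x-q|=\ch(\pi-t)-\ch(\pi-\tau)\le\ch(\tau-t)$. Adding $|q-x'|\le D$ proves the claim.

\emph{The pair $(x,t)$ has type 2 or 5, and $(x',t')$ has type 1.} Here $\ip x{x'}\ge x_1x_1'\ge\min\{0,x_1'\}$. As $t\ge\beta$, it follows from (iv) that
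$$|x-x'|\le\max\{\sqrt2,|x'-p|\}=D+b-w(x')\le D+\ch(t-t').$$

\emph{The pair $(x,t)$ has type 1 or 4 with $x\in C$, and $(x',t')$ has type 1 with $x'\in Z$.} Then $t-t'\ge\lambda(w(x)-w(x'))\ge0$, so it suffices to show $|x-x'|\le D+w(x)-w(x')$. Put $c'=-x_1'\ge0.4$. If $x_1\ge0$, then $|x-x'|\le\sqrt{2+0.8c'}$, and we need
$$\sqrt{2+2c'}-\sqrt{2+0.8c'}\ge\sqrt2-D.$$
The left side increases with $c'$ and exceeds $0.15$ at $c'=0.4$, while $\sqrt2-D<0.11$. If $c=-x_1\in[0,0.4]$, then $|x-x'|\le\sqrt{2-0.8c}$ and $w(x')\le2-\sqrt{2.8}$, so we need
$$\sqrt{2-0.8c}+\sqrt{2+2c}\le D+\sqrt{2.8}.$$
The left side increases on $[0,0.4]$, and the inequality holds at $0.4$ because $\sqrt{1.68}<D$.

\medskip\noindent\textbf{(b) $\ch|t-t'|\le D+|x-x'|$.}
We may assume $t-t'>2\beta$. If $x=q$, then $\ch(t-t')\le\ch(\pi-t')$ and (iii) applies. Otherwise $t\le\tau$, so $t'<\pi-4\beta<0.3$. Thus $(x',t')$ has type 1 and $|x'-p|=2-t'/\lambda\ge2-t'$. On the other hand $x\in A\cup B$, so $|x-p|\le\sqrt{2.8}<1.7$. Hence
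$$|x-x'|>0.3-t'>t-t'-2\beta\ge\ch(t-t')-D.$$

\medskip\noindent\textbf{(c) $|x-\bar x'|\le D+\ch(t+t')$.}
By (iv) this holds when $\beta\le t+t'\le2\pi-\beta$. If $t+t'>2\pi-\beta$, then $x=x'=q$, and $|q-\bar q|=D$. If $t+t'<\beta$, both pairs have type 1 or 4, and $\ch(t+t')\ge w(x)+w(x')$. It remains to show that
$$|x-\bar x'|+\max\{\sqrt2,|x-p|\}+\max\{\sqrt2,|\bar x'-p|\}\le4+D.$$
For $x_1,x_1'\le0$ this is the perimeter bound, and for $x_1,x_1'\ge0$ the left side is at most $2+2\sqrt2$. If, say, $0\le x_1\le0.4$ and $x_1'\le0$, then
$$\big(|x-\bar x'|+|p-\bar x'|\big)^2\le8-4\ip{\bar x'}{x+p}\le8+4\sqrt{2.8}<3.84^2,$$
and $3.84+\sqrt2<4+D$.

\medskip\noindent\textbf{(d) $\ch(t+t')\le D+|x-\bar x'|$.}
Put $h(x)=\lambda^{-1}\arcsin x_2$. The plane $x_2=0$ separates $x$ from $\bar x'$, so (iv) gives $|x-\bar x'|\ge\min\{b,h(x)+h(x')\}$. It therefore suffices to prove
$$\ch(t+t')\le D+h(x)+h(x').$$
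This holds if either pair has type 3 or 5, since $h\ge b$ on $B\cup\{q\}$. It also holds if $t+t'\le2\beta$. So assume that neither pair has type 3 or 5, and that $t>\beta$. Then $(x,t)$ has type 2 and $|x-q|\le b$, so $\angle(x,q)\le\lambda|x-q|$. By (iii),
$$h(x)\ge b-|x-q|=2-\ch(\pi-t).$$
If $t'>\beta$, the same estimate holds for $x'$, and we conclude from the perimeter bound $\ch(t+t')+\ch(\pi-t)+\ch(\pi-t')\le3\sqrt3$. If $t'\le\beta$, then $t+t'\le t+\beta<\pi$, and we conclude from
\[
\ch(t+\beta)+\ch(\pi-t)\le2\ch\frac{\pi+\beta}2<3.29<2+D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strict}]
We use two classical results.
\begin{itemize}
\item If $K\subset\R^2$ is bounded and $\mu:K\to\R$ satisfies $|\mu(x)-\mu(x')|\le M|x-x'|^2$, then $\mu$ extends to a $C^{1,1}$ function on $\R^2$ whose gradient vanishes on $K$. This is a case of Whitney's extension theorem \cite[Chapter VI]{Ste70}.
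\item The critical values of a $C^{1,1}$ function $\R^2\to\R$ form a null set \cite{Bat93}.
\end{itemize}

Suppose that $\dis R\le D$. Replace $R$ by its closure, take $F$ from Lemma \ref{lem:lift} with $\alpha=2\beta$, and define $I(x)$ as before. If $t\in F(x)$, $t'\in F(-x')$ and $e=\angle(x,x')$, then
\begin{equation}\label{eq:second}
|t-t'|\ge\beta-e^2/2.
\end{equation}
Indeed, if $|t-t'|\le\beta$, then $\ch|t-t'|\ge2\cos(e/2)-D\ge\ch\beta-e^2/4$, and the slope of $\ch$ on $[0,\beta]$ exceeds $1/2$.

Let $U=\{x\in S^2:\min F(x)>\max F(-x)\}$. This set is open, and $\Gamma=S^2\setminus(U\cup-U)$ is the nonempty compact set on which $I(x)$ meets $I(-x)$. Let $x\in\Gamma$. After possibly replacing $x$ by $-x$, some $t_0\in F(-x)$ lies in $I(x)$. The diameter bound and \eqref{eq:second} with $e=0$ force
$$F(x)=\{t_0-\beta,t_0+\beta\},\qquad F(-x)\subseteq\{t_0-2\beta,t_0,t_0+2\beta\}.$$
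So reducing $F$ modulo $2\beta$ gives a single-valued map $\mu:\Gamma\to\R/2\beta\Z$ with $\mu(-x)=\mu(x)+\beta$. It is continuous because its graph is compact.

Keep $x$ and $t_0$ as above, and let $x'\in\Gamma$ be close to $x$. Then $F(x')$ lies near $\{t_0\pm\beta\}$, and $F(-x')$ lies near $\{t_0,t_0\pm2\beta\}$. Some $t'\in F(-x')$ must be near $t_0$. Otherwise $F(-x')$, having diameter at most $2\beta$, would lie near just one of $t_0\pm2\beta$, and $I(-x')$ would miss $I(x')$. Applying \eqref{eq:second} to $t'$ and both of $t_0\pm\beta$ gives $|t'-t_0|\le\angle(x,x')^2/2$. Thus every $x\in\Gamma$ has a neighbourhood in $\Gamma$ on which
$$\dist(\mu(x),\mu(x'))\le\angle(x,x')^2/2.$$

Sort the points by the size of this neighbourhood and subdivide. This covers $\Gamma$ by countably many small sets, on each of which $\mu$ lifts to $\R$ and the estimate holds for all pairs. Applying the two cited results in smooth charts, we see that $\mu(\Gamma)$ is null.

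Choose $c\notin\mu(\Gamma)$. Then $c+\beta\notin\mu(\Gamma)$ too, so $\Gamma$ is the disjoint union of the compact sets $\Gamma_+=\mu^{-1}((c,c+\beta))$ and $-\Gamma_+$. Put
$$G(x)=\big(\dist(x,S^2\setminus U),\ \dist(x,\Gamma_+)\big).$$
The continuous odd map $G(x)-G(-x)$ has nonzero first coordinate off $\Gamma$ and nonzero second coordinate on $\Gamma$. This contradicts the Borsuk--Ulam theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lunes}]
Take two pairs of the correspondence. Let $d$ be the angle between their points $x,x'$, and let $\Delta\le180^\circ$ be the circular distance between their values. Here $L_{\pm2}$ denote the lunes after the removal of $T$. We use the half-turn about the first axis, which negates values, to omit symmetric cases. Note that $\ch96^\circ+\ch30^\circ>2$.

\medskip\noindent\textbf{(a) $\ch d\le\ch96^\circ+\ch\Delta$.}
It suffices to show that
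\begin{equation}\label{eq:lune}
\Delta\ge\min\{30^\circ,\ 2\gamma(d-90^\circ)\}.
\end{equation}
Indeed, the case $\Delta\ge30^\circ$ is immediate. For $\Delta<30^\circ$, \eqref{eq:lune} and the tangent line to $\ch$ at $120^\circ$ give, with $\Delta$ in radians,
$$\ch d\le\sqrt3+\frac12\Big(\frac{15}8\Delta-\frac\pi6\Big)\le1.48+0.98\Delta\le\ch96^\circ+\ch\Delta.$$

We first ignore the extra values at $v$ and $v^*$.
\begin{itemize}
\item Within one lune, $\Delta=\gamma|\theta-\theta'|$ and $\cos d\ge\cos\theta\cos\theta'$. If $d>90^\circ$, then, say, $\theta<90^\circ<\theta'$, and both $d\le\theta'$ and $d\le180^\circ-\theta$. Adding these gives \eqref{eq:lune}.
\item Between $L_1$ and $L_{-1}$ we have $\Delta=\gamma(\theta+\theta')\ge\gamma d$. Between $L_1$ and $L_2$ we have $\Delta=\gamma(360^\circ-\theta-\theta')\ge\gamma d$. On $T$ we have $\sin\theta\le\sqrt2|\ip x\nu|$, so $\theta<22^\circ$, and therefore $\Delta\ge\gamma(d-22^\circ)$ between $T$ and $L_1$. The bound $\Delta\ge\gamma(d-22^\circ)$ implies \eqref{eq:lune}, as one sees by separating the cases $d\le158^\circ$ and $d\ge158^\circ$.
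\item Within $T$ we have $d<90^\circ$. All other combinations have $\Delta\ge48^\circ$.
\end{itemize}
Now let $x=v$ carry a value in $[84^\circ,180^\circ]$, and let $\Delta<30^\circ$. Then $x'=v^*$ or $x'\in L_2$. We have $d\le90^\circ$ unless $x'\in L_2$ and $\theta'>90^\circ$. In that case $\Delta$ is smallest for the original value $84^\circ$ at $v$, which was treated above.

\medskip\noindent\textbf{(b) $\ch\Delta\le\ch96^\circ+\ch d$.}
We may assume $d<30^\circ$, and it suffices to show $\Delta\le96^\circ+d$. Apart from the extra values, $\Delta>96^\circ$ can occur only between $L_2$ and one of $L_{-1},L_{-2}$.

For $L_{-1}$ we have $\Delta=96^\circ+\gamma(\theta'-\theta)\le96^\circ+\gamma d$. For $L_{-2}$ we have $\cos d\le\cos\theta\cos\theta'$, so the two cosines on the right have the same sign and are at least $\cos d$ in absolute value. They cannot be positive, since then $\ip x\nu\ge\sin15^\circ$ and $\ip{x'}\nu\le-\sin15^\circ$, which forces $d\ge30^\circ$. Hence $\theta,\theta'\ge180^\circ-d$ and $\Delta\le96^\circ+2\gamma d$.

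Finally, $v$ is at least $30^\circ$ away from $T$ and from the other three lunes. So if $x=v$, all values at $x$ and $x'$ lie in $[84^\circ-\gamma d,180^\circ]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:degree}]
Let $R\subseteq X\times S^m$ be a correspondence. We may assume $\dis R<\sqrt2$. Take $\eta>0$ with $\delta=\dis R+2\eta<\sqrt2$, and put $s=\sqrt{1-\delta^2/2}$. Choose finitely many $(x_j,y_j)\in R$ such that the open $\eta$-balls about the $x_j$ cover $X$, and a partition of unity $\chi_j$ subordinate to these balls.

The vectors that occur in $V(x)=\sum_j\chi_j(x)y_j$ have pairwise inner products at least $s^2$, so $|V|\ge s$. Thus $f=V/|V|$ is a continuous map $X\to S^m$. Since $\sum_j\chi_j(x)\ip{y_j}{f(x)}=|V(x)|$, every $x$ admits a pair $(x',y')\in R$ with $|x'-x|<\eta$ and $\ip{y'}{f(x)}\ge s$. The same construction gives a continuous $g:S^m\to X$ with the analogous property. For $X=H^n$, note that normalized convex combinations stay in the hemisphere.

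As $\pi_m(X)=0$, the map $f\circ g$ is not homotopic to the identity. Hence $f(g(y))=-y$ for some $y$. With $x=g(y)$, we obtain $(x',y'),(x'',y'')\in R$ such that
$$|x'-x|<\eta,\quad\ip{y'}y\le-s,\qquad|y''-y|<\eta,\quad\ip{x''}x\ge s.$$
Comparing these two pairs gives $\delta\ge\sqrt{2+2s}-\sqrt{2-2s}$. Squaring yields $\delta^2\ge4-2\sqrt2\,\delta$, that is, $\delta\ge\sqrt6-\sqrt2$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By \eqref{eq:mono} and Lemma \ref{lem:degree}, only the upper bound is left. Let $X$ and $Y$ be the unit spheres of $\R^{k+1}\oplus\R^m$ and $\R\oplus\R^m$. We write a point of either sphere as $(a,u)$ with $u\in\R^m$, and denote the standard basis of $\R^m$ by $e_1,\ldots,e_m$. The construction treats $X$ and $Y$ symmetrically. Fix a small $\eps>0$. All implied constants are absolute.

\medskip\noindent\textbf{Labels.}
Let $N_X$ and $N_Y$ be finite $\eps$-nets in the unit balls of $\R^{k+1}$ and $\R$, let $N=N_X\sqcup N_Y$, and let $\ell=\lfloor\eps^{-2}\rfloor$. Assign elements $c_i\in N$ to the indices $i=1,\ldots,m$ as evenly as possible, and orient each pair of indices independently at random. We require that for every $c\in N$ and every set $J$ of at most $\ell$ indices, some $i\notin J$ has $c_i=c$ and $i\to j$ for all $j\in J$. This fails with probability at most
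$$|N|(m+1)^\ell(1-2^{-\ell})^{\lfloor m/|N|\rfloor-\ell},$$
so a suitable orientation exists for all large $m$.

For $x=(a,u)\in X$, apply this property to $J=\{j:|u_j|\ge\eps\}$ and to some $c\in N_X$ within $\eps$ of $a$. Call the resulting index $i(x)$ the label of $x$. Label the points of $Y$ in the same way, using $N_Y$. A point with label $i$ has $|u_i|<\eps$. Moreover, if two points $(a,u),(a',u')$ of $X\sqcup Y$ have labels $i\ne i'$, then
\begin{equation}\label{eq:tour}
|u_{i'}|<\eps\quad\text{or}\quad|u'_i|<\eps,
\end{equation}
since otherwise both $i\to i'$ and $i'\to i$.

\medskip\noindent\textbf{The maps.}
Put $s=2/5$ and $\sigma=\sqrt{1-s^2}$. Let $\rho(t)$ equal $0$ for $t\le1/\sqrt2$, equal $1$ for $t\ge\sigma$, and be affine in $\arccos t$ in between. Fix a unit vector $z$ in the first summand for $Y$. For $x=(a,u)\in X$ define
$$W(x)=\Big(0.3|a|z+0.6\sum_{j:\,c_j\in N_Y}\rho(u_j)c_j,\ u\Big),\qquad\phi(x)=\frac{W(x)}{|W(x)|}\in Y.$$
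At most one term of the sum is nonzero. Hence $|W|^2\le(0.3|a|+0.6)^2+1-|a|^2<1.2^2$.

Where no coordinate $u_j$ exceeds $1/\sqrt2$, we have $|W|\ge0.3$, and $W$ moves at speed at most $1$ along unit-speed curves. Elsewhere $|W|\ge1/\sqrt2$, and the speed is at most
$$\sqrt{1+\Big(0.3+\frac{0.6}{\pi/4-\arccos\sigma}\Big)^2}<2.2.$$
In both regions the speed is at most $\frac{10}3|W|$, so
\begin{equation}\label{eq:lip}
s|\phi(x)-\phi(x')|\le\tfrac43\angle(x,x').
\end{equation}
Define $\psi:Y\to X$ symmetrically. Let $f(x)\in Y$ and $g(y)\in X$ be the normalizations of
$$\sigma e_{i(x)}+s\phi(x)\qquad\text{and}\qquad\sigma e_{i(y)}+s\psi(y),$$
both of which have norm $1+O(\eps)$. We show that the union of the graphs of $f$ and $g$ has distortion at most $4/3+O(\sqrt\eps)$.

\medskip\noindent\textbf{Reading a label.}
Let $y=(a,u)\in Y$. The first component of $g(y)$ has norm at most $s+O(\eps)$, and its coordinate $i(y)$ is $\sigma+O(\eps)$. So the first component of $W(g(y))$ is within $0.12+O(\eps)$ of $0.6a$. Its second component is $\sigma e_{i(y)}+\kappa u+O(\eps)$ for some $\kappa\ge s/1.2=1/3$. Therefore
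\begin{equation}\label{eq:read}
\ip{\phi(g(y))}y\ge\frac{0.6|a|^2-0.12|a|+\frac13(1-|a|^2)}{1+\frac12(0.6|a|+0.12)^2}-O(\eps)\ge\frac5{18}-O(\eps).
\end{equation}
The last step follows from $0.216|a|^2-0.14|a|+0.053>0$, which holds because the discriminant is negative.

\medskip\noindent\textbf{A sufficient condition.}
Two pairs $(x,y),(x',y')\in X\times Y$ distort their distance by at most $4/3+O(\sqrt\eps)$ whenever
\begin{equation}\label{eq:suff}
\tfrac19-\tfrac43\angle(x,x')-O(\eps)\le\ip y{y'}\le s+O(\eps).
\end{equation}
Indeed, the upper bound gives $|y-y'|\ge1\ge|x-x'|-1$. Put $\delta=|x-x'|$. The ratio $(2\arcsin(\delta/2)-\delta)/\delta^2$ increases on $(0,2]$ and is less than $3/8$ at $\delta=2$, so $\angle(x,x')\le\delta+\frac38\delta^2$. The lower bound then gives $|y-y'|^2\le(4/3+\delta)^2+O(\eps)$.

\medskip\noindent\textbf{The three cases.}
Up to exchanging $X$ and $Y$, we must compare the following pairs.

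\emph{Pairs $(x,f(x))$ and $(g(y),y)$.} The labels of $x$ and $y$ differ. By \eqref{eq:tour} and symmetry, we may assume $|\ip y{e_{i(x)}}|<\eps$. Then $\ip{f(x)}y=s\ip{\phi(x)}y+O(\eps)$. Since $s\cdot\frac5{18}=\frac19$, \eqref{eq:suff} follows from \eqref{eq:lip} and \eqref{eq:read}.

\emph{Pairs $(x,f(x))$ and $(x',f(x'))$ with different labels.} By \eqref{eq:tour}, we may assume $\ip{f(x)}{e_{i(x')}}=O(\eps)$. Then $\ip{f(x)}{f(x')}=s\ip{f(x)}{\phi(x')}+O(\eps)$. Since $s\ip{f(x)}{\phi(x)}=s^2+O(\eps)$ and $s^2>\frac19$, \eqref{eq:suff} follows from \eqref{eq:lip}.

\emph{Pairs $(x,f(x))$ and $(x',f(x'))$ with the same label.} Here
$$|f(x)-f(x')|=s|\phi(x)-\phi(x')|+O(\eps)\le0.8+O(\eps).$$
Write $x=(a,u)$ and $x'=(a',u')$. Then $|a-a'|\le2\eps$, so $|u|^2-|u'|^2=O(\eps)$. The second components of $\phi(x),\phi(x')$ are $\kappa u,\kappa'u'$ with $\kappa,\kappa'\in[5/6,10/3]$, and
$$|\kappa u-\kappa'u'|^2=\kappa\kappa'|u-u'|^2+(\kappa-\kappa')(\kappa|u|^2-\kappa'|u'|^2)\ge\tfrac{25}{36}|x-x'|^2-O(\eps).$$
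Hence $|f(x)-f(x')|\ge\frac13|x-x'|-O(\sqrt\eps)\ge|x-x'|-\frac43-O(\sqrt\eps)$.

Thus $\dGH(S^m,S^{m+k})\le\frac23+O(\sqrt\eps)$ for all large $m$. Letting $\eps\to0$ completes the proof.
\end{proof}
\end{appendices}

\end{document}
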